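# Identifiability Conditions for Overlapping Patterns of Mutually Exclusive Cancer Mutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Genes of one cancer pathway are seldom altered in the same tumor. Szczurek and Beerenwinkel described such a pattern by its coverage, its impurity and two error rates, and stated that these four parameters are identifiable from three or more genes. Their model has one gene set, whose genes all behave alike. We study an unknown number of unknown, overlapping gene sets, with gene-specific weights, false positive rates and false negative rates. We assume that weights and coverages are positive, that impurities lie strictly between 0 and 1, that the two error rates of each gene sum to less than 1, and that some patients are covered by no pattern. We prove that the gene sets and their parameters are identifiable within each of two classes, with no exceptional parameter values. In the first class, patterns cover patients independently, have at least five genes, and pairwise share at most one gene. In the second, overlaps and dependence between coverages are arbitrary, and each pattern has five genes of its own. In neither class can five be replaced by four. For the original model, we show that three genes do not suffice and that four do.

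## Author Summary

A model of tumor mutations can be interpreted only if different parameter values predict different data. This property is called identifiability. It is in doubt when pathways share genes and mutation calls are unreliable, because an extra alteration may come from the same pathway, from another pathway, or from an error. We give two conditions under which the distribution of the data separates these explanations and determines the pathways themselves. One limits the overlap of independent pathways of at least five genes. The other asks for five unshared genes per pathway.

## Introduction

Mutual exclusivity of alterations is widely used to group cancer genes into pathways [1–4]. Szczurek and Beerenwinkel [1] gave it a generative model with coverage γ, impurity δ, false positive rate α and false negative rate β. Their Proposition 1 states that these parameters are identifiable for $n\ge3$ genes. They proposed two extensions for future work: unequal rates of exclusive mutation among genes, and several gene sets with common error rates. Search methods for several sets [3,4] and a waiting time model [5] are available. To our knowledge, identifiability of the extended model has not been established.

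General results on hidden variables do not settle the question. The usual route through Kruskal's theorem [6,7] fails already for one pattern: all choices of the exclusive gene outside a block of genes induce the same distribution on that block, so the Kruskal ranks equal 1. Noisy-OR networks can be learned from groups of variables coupled by a single cause [8,9]. Graphs with binary hidden causes can be identified even if no observed variable has a single cause [10,11]. In those models the observations are independent given the active causes, whereas the genes of an active pattern compete for one exclusive alteration.

The closest algebraic work concerns points with tangent directions. The moments of the model in [1] are those of a mixture of local Dirac measures. For two first-order components, the moment map is generically four-to-one with five moments and one-to-one with six [12]. In our case one component has order zero, and Prony's method needs five moments. Recovering a non-reduced algebra from moment matrices is also established in tensor decomposition [13,14]. We use that idea, and our result for a single pattern on at least five genes is close to a direct application of it. We also borrow from [8,9] the factorization over independent causes of the probability of no alteration.

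Here, we first determine the exact number of genes needed in the original model, which corrects the statement in [1]. Next, we prove identifiability with both proposed extensions together, under either of two overlap conditions, with unknown gene sets and gene-specific error rates. Finally, we show that the number five in both conditions is optimal.

## Results

### Modeling several mutual exclusivity patterns

Let $\mathcal P$ be a family of subsets of $n$ genes, called patterns. Each patient is covered by a random subfamily $C\subseteq\mathcal P$ with distribution $\pi$. The coverage of $A\in\mathcal P$ is $\gamma_A=P(A\in C)$.

Given $C$, the covering patterns act independently. Pattern $A$ selects one gene $g\in A$ with probability $w_{Ag}$, called its weight, and alters it. It alters each of its other genes independently with probability $\delta_A$. The true status $T_g$ is 1 if at least one pattern alters $g$. The observed status $Y_g$ arises from $T_g$ by independent errors, with false positive rate $\alpha_g$ and false negative rate $\beta_g$.

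Throughout, the parameters $\theta=(\mathcal P,\pi,\delta,w,\alpha,\beta)$ satisfy

$$\pi(\emptyset)>0,\quad \gamma_A>0,\quad 0<\delta_A<1,\quad w_{Ag}>0,\quad \alpha_g,\beta_g\ge0,\quad \alpha_g+\beta_g<1. \tag{1}$$

A gene in no pattern is never truly altered, so it has no parameter $\beta_g$. The parameters are *identifiable* in a class if no two distinct members of the class give the same distribution of $Y$. The model of [1] has one pattern containing all genes, equal weights, and error rates shared by all genes.

### Identifiability of one pattern with shared error rates

We first allow only the weights to differ between genes. All proofs are given in Text S1.

**Proposition 1** *Consider the class with one pattern containing all $n\ge3$ genes, shared error rates $\alpha,\beta$, and unknown weights, subject to (1).*

1. *If $n\ge4$, or if the weights of $\theta$ are not all equal, no other member of the class has the same distribution as $\theta$.*
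2. *If $n=3$, every $\theta$ with equal weights and $\alpha,\beta>0$ lies on a curve of equal-weight parameters with the same distribution.*

Thus the original model is identifiable from four genes, but Proposition 1 of [1], as printed in the main text, is false for $n=3$. For example, take $(\gamma,\delta,\alpha,\beta)$ equal to

$$(0.64,\ 2/11,\ 0.26,\ 0.047)\qquad\text{or}\qquad(63/64,\ 0.7,\ 0.008,\ 0.416).$$

Both give $EY_1=0.4616$, $EY_1Y_2=0.21307456$ and $EY_1Y_2Y_3=0.09720300032$, and hence the same distribution on three genes. Only the first passes the impurity cutoff of 0.2 used in [1]. The cancer data analyses in [1] use four and five genes and are not affected.

### Identifiability of overlapping patterns with gene-specific error rates

We now treat every component of $\theta$ as unknown. A gene is *private* if it belongs to exactly one pattern. The following is our main result.

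**Theorem 1** *Subject to (1), the parameters $\theta$, including the number of patterns and their gene sets, are identifiable in each of the following classes.*

**(A)** *The events $\{A\in C\}$ are independent, every pattern has at least five genes, and any two patterns share at most one gene.*

**(B)** *Every pattern has at least five private genes. The overlaps and the distribution $\pi$ are otherwise arbitrary.*

Class (A) requires no private genes and allows many more patterns than genes. For $n\equiv1,5\pmod{20}$, there is a family of $n(n-1)/20$ sets of size five containing each pair of genes exactly once [15], and the theorem applies to it.

In class (B), $\pi$ may vanish on many subfamilies. Patterns may belong to different tumor subtypes, one may require another, or two may cover exactly the same patients. The theorem recovers this joint distribution too.

### Limits of identifiability

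**Proposition 2** *One pattern on four genes with gene-specific weights and error rates is not identifiable under (1). Hence five cannot be replaced by four in either (A) or (B).*

## Discussion

Identifiability of the mutual exclusivity model extends from one balanced gene set to unknown, overlapping gene sets in classes (A) and (B). For a single pattern satisfying (1), three genes suffice when the weights are unequal and the error rates are shared. Four are necessary and sufficient when equal weights are allowed. Five are necessary and sufficient when the error rates also depend on the gene.

The results have three limitations. First, uniqueness holds within each class, and we do not exclude an equivalent model outside it. Second, the overlap conditions are sufficient, and we do not claim that they are necessary. Larger overlaps without private genes remain open. Third, the results concern the exact distribution and give no sample size. The simulations in [1] indicate that estimating false negative rates can require very large cohorts.

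## Materials and Methods

### Probabilities of no alteration

Write $b_g=1-\beta_g$ and $w_A(S)=\sum_{g\in S\cap A}w_{Ag}$. For any vector $y$, write $y^S=\prod_{g\in S}y_g$. Since $E(b_g-Y_g\mid T)=(b_g-\alpha_g)(1-T_g)$,

$$E(b-Y)^S=(b-\alpha)^S\sum_{c\subseteq\mathcal P}\pi(c)\prod_{A\in c}(1-\delta_A)^{|S\cap A|}\bigl(1-w_A(S)\bigr). \tag{2}$$

For independent coverage, this becomes

$$E(b-Y)^S=(b-\alpha)^S\prod_{A\in\mathcal P}\varphi_A(S\cap A), \tag{3}$$

where $\varphi_A(S)=1-\gamma_A+\gamma_A(1-\delta_A)^{|S|}(1-w_A(S))>0$.

### The moment algebra

For $c\subseteq\mathcal P$, let $R_c=\mathbb R[\varepsilon_A:A\in c]/(\varepsilon_A^2:A\in c)$, and let $R=\prod_{\pi(c)>0}R_c$. Define a linear form on $R$ by

$$\ell(r)=\sum_c\pi(c)\cdot(\text{sum of the coefficients of }r_c).$$

Represent gene $g$ by the element $x_g\in R$ with components

$$x_{g,c}=b_g-(b_g-\alpha_g)\prod_{A\in c,\ A\ni g}(1-\delta_A)(1-w_{Ag}\varepsilon_A). \tag{4}$$

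For a single pattern, $R$ is the three-dimensional algebra $D=\mathbb R\times\mathbb R[\varepsilon]/(\varepsilon^2)$, and $\ell(a,\,d+u\varepsilon)=(1-\gamma)a+\gamma(d+u)$. The genes of the pattern are represented by

$$x_g=(\alpha_g,\ d_g+u_g\varepsilon),\qquad d_g=\alpha_g+\delta(b_g-\alpha_g)>\alpha_g,\qquad u_g=w_g(b_g-d_g)>0. \tag{5}$$

A polynomial is *multi-affine* if it has degree at most one in each variable.

**Lemma 1**

1. *$Ef(Y)=\ell(f(x))$ for every multi-affine $f$.*
2. *If $\ell(rr_1)=0$ for all $r_1\in R$, then $r=0$.*
3. *For distinct genes $g,h$ as in (5), the elements $1,x_g,x_h,x_gx_h$ span $D$.*

*Proof.* We have $\prod_{g\in S\cap A}(1-w_{Ag}\varepsilon_A)=1-w_A(S)\varepsilon_A$. Thus (2) proves part 1 for the polynomials $(b-y)^S$, which form a basis.

For part 2, suppose $r_c\ne0$, and choose an inclusion-minimal $I\subseteq c$ for which $\varepsilon^I$ has a nonzero coefficient $a$ in $r_c$. Let $r_1$ equal $\varepsilon^{c\setminus I}$ in component $c$ and zero elsewhere. Then $\ell(rr_1)=\pi(c)a\neq0$.

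For part 3, $(x_g-d_g)(x_h-d_h)$ is a nonzero multiple of $(1,0)$. Together with $1$ and $x_g$, it spans $D$. ∎

We also use Hermite interpolation in the following form. Take the values of a polynomial at distinct points and its first derivatives at some of these points. If there are at most $k+1$ such functionals, they are linearly independent on polynomials of degree at most $k$.

## Supporting Information

### Text S1. Proofs of identifiability

Bars denote quantities belonging to a second parameter $\bar\theta$, in the same class and with the same distribution as $\theta$.

#### Proof of Proposition 1

Here $x_g=(\alpha,d+u_g\varepsilon)$, and

$$EY_g=(1-\gamma)\alpha+\gamma d+\gamma u_g.$$

It suffices to determine $d$. Indeed, $E(d-Y)^S=(1-\gamma)(d-\alpha)^{|S|}$ for $|S|=2,3$, which gives $\alpha$ and $\gamma$. The means then give the $u_g$. Finally, $b=d+\sum_gu_g$, $\delta=(d-\alpha)/(b-\alpha)$ and $w_g=u_g/(b-d)$.

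The weights are equal exactly when the means are equal. If, say, $EY_1\ne EY_2$, then $d$ is determined by

$$E[(Y_1-Y_2)Y_3]=\gamma(u_1-u_2)d=d\,E(Y_1-Y_2).$$

Otherwise both parameters have equal weights, and $EY_1\cdots Y_k=L(t^k)$, where

$$L(f)=(1-\gamma)f(\alpha)+\gamma f(d)+\gamma uf'(d).$$

For $n\ge4$, the forms $L$ and $\bar L$ agree up to degree four. Suppose $d<\bar d$, and take $f=(t-\alpha)(t-\bar\alpha)(t-d)^2$. Then $L(f)=0$. Since $\bar d$ exceeds every root of $f$,

$$\bar L(f)=\bar\gamma\bigl(f(\bar d)+\bar uf'(\bar d)\bigr)>0,$$

a contradiction. By symmetry $d=\bar d$, which proves part 1.

For $n=3$ and equal weights, the distribution is determined by $(L(t),L(t^2),L(t^3))$. The derivatives of $L(f)$ with respect to $\gamma,\alpha,u$ are

$$f(d)-f(\alpha)+uf'(d),\qquad(1-\gamma)f'(\alpha),\qquad\gamma f'(d).$$

They vanish on constants and are independent on cubics by Hermite interpolation. By the implicit function theorem, each $\bar d$ near $d$ admits nearby $\bar\gamma,\bar\alpha,\bar u$ with the same distribution. As $\alpha,\beta>0$, the resulting parameters satisfy (1). ∎

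#### Proof of Theorem 1 for class (B)

Let $\hat R=\bigotimes_{A\in\mathcal P}D=\prod_{c\subseteq\mathcal P}R_c$. The algebra $R$ is a quotient of $\hat R$, and we view $\ell$ as a form on both. For a private gene $g$ of $A$, the element $x_g$ is the image of $\xi_g=(\alpha_g,d_g+u_g\varepsilon)$ placed in tensor factor $A$, with $d_g,u_g$ as in (5). By Lemma 1(3), products of these elements over subsets of two private genes per pattern span $\hat R$.

**Step 1: relations among three genes are observable.** Let $f$ be multi-affine in a set $Q$ of at most three genes. Every pattern has two private genes outside $Q$, so the $x^S$ with $S\cap Q=\emptyset$ span $R$. By Lemma 1, $f(x)=0$ if and only if $E[f(Y)Y^S]=0$ for all such $S$. The same holds for $\bar\theta$. Hence $f(x)=0$ if and only if $f(\bar x)=0$.

**Step 2: the algebras are isomorphic.** Let $1,2,3,4$ be private genes of $A\in\mathcal P$. By Step 1, the rule

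$$\iota_A\bigl(f(\xi_1,\xi_2)\bigr)=f(\bar x_1,\bar x_2),\qquad f\text{ multi-affine},$$

defines a linear map $\iota_A:D\to\bar R$ with $\iota_A(1)=1$.

Let $g\ne1,2$ be a private gene of $A$. Each product $\xi_gf(\xi_1,\xi_2)$ equals $f_1(\xi_1,\xi_2)$ for some multi-affine $f_1$. This is a relation among three genes, so $\iota_A(\xi_ga)=\bar x_g\iota_A(a)$ for all $a\in D$. Thus $\iota_A(\xi_g)=\bar x_g$ for every private gene of $A$. Since $\xi_3,\xi_4$ generate $D$, the map $\iota_A$ is an algebra homomorphism.

The maps $\iota_A$ combine to a homomorphism $\Phi:\hat R\to\bar R$. We have $\bar\ell\circ\Phi=\ell$, because this holds on squarefree monomials in private genes. If $\Phi(r)=0$, then $\ell(rr_1)=0$ for all $r_1$, so $r$ has image zero in $R$. Therefore

$$\dim R\le\dim\Phi(\hat R)\le\dim\bar R.$$

By symmetry the dimensions are equal, and $\Phi$ induces an isomorphism $R\to\bar R$, again denoted $\Phi$.

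Let $g$ be a gene that is not private in $\mathcal P$. For each set $S$ of genes private in $\mathcal P$,

$$\bar\ell\bigl(\bar x_g\Phi(x^S)\bigr)=E[Y_gY^S]=\bar\ell\bigl(\Phi(x_g)\Phi(x^S)\bigr).$$

Lemma 1(2) now gives $\Phi(x_g)=\bar x_g$ for every gene.

**Step 3: the patterns agree.** The $R_c$ are the local factors of $R$. Hence $\Phi$ matches them bijectively with the factors $\bar R_{\bar c}$. Evaluating $\ell$ at their identity elements gives $\pi(c)=\bar\pi(\bar c)$.

The square of an element with zero constant term and linear part $\sum_Ba_B\varepsilon_B$ has coefficient $2a_Ba_{B_1}$ at $\varepsilon_B\varepsilon_{B_1}$, for $B\neq B_1$. Since $\Phi(\varepsilon_A)^2=0$, the linear part of $\Phi(\varepsilon_A)$ involves at most one variable. The map induced by $\Phi$ on linear parts is invertible. So this linear part is a nonzero multiple of $\varepsilon_{\sigma(A)}$, for a bijection $\sigma:c\to\bar c$.

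By (4), $\varepsilon_A$ occurs in the linear part of $x_{g,c}$ exactly when $g\in A$. Hence $A=\sigma(A)$ as gene sets, and $c=\bar c$. Every pattern occurs in some $c$ of positive probability, so $\mathcal P=\bar{\mathcal P}$ and $\pi=\bar\pi$.

For a private gene $g$ of $A\in c$, we have $\Phi(d_g+u_g\varepsilon_A)=\bar d_g+\bar u_g\varepsilon_A$ in $R_c$. Thus $\Phi(\varepsilon_A)$ is a multiple of $\varepsilon_A$. The multiple is 1 because $\Phi$ preserves $\ell$. So $\Phi$ is the identity, and $x_{g,c}=\bar x_{g,c}$ whenever $\pi(c)>0$.

**Step 4: the remaining parameters agree.** First, $\alpha_g=x_{g,\emptyset}$. Fix $A$ and $c\ni A$ with $\pi(c)>0$. There are two kinds of genes $g\in A$.

- If $g$ lies in another $B\in c$, the ratio of the coefficients of $\varepsilon_A\varepsilon_B$ and $\varepsilon_B$ in $x_{g,c}$ is $-w_{Ag}$.
- Otherwise $x_{g,c}=d_g+u_g\varepsilon_A$, and $u_g/(d_g-\alpha_g)=w_{Ag}(1-\delta_A)/\delta_A$.

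The total weight of the second kind is positive, and it is known because the weights sum to 1. Summing the last identity over these genes determines $\delta_A$, and then all $w_{Ag}$.

Once all impurities are known, $b_g$ for $g\in A$ follows from the constant term of $x_{g,c}$, which is

$$\alpha_g+(b_g-\alpha_g)\Bigl(1-\prod_{B\in c,\,B\ni g}(1-\delta_B)\Bigr).\qquad∎$$

#### Proof of Theorem 1 for class (A)

Fix $A\in\mathcal P$. Every other pattern meets $A$ in at most one gene. By (3), the genes of $A$ therefore follow a single-pattern model with the same $\gamma_A,\delta_A,w_A,\beta_g$, and with false positive rates $a_g\in[\alpha_g,b_g)$ given by

$$b_g-a_g=(b_g-\alpha_g)\prod_{B\ne A,\ B\ni g}\varphi_B(\{g\}). \tag{6}$$

The main task is to show $\mathcal P=\bar{\mathcal P}$ without knowing that $b=\bar b$. Call a pattern of one family *unmatched* if no pattern of the other family contains it.

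**Lemma 2** *If $A\in\mathcal P$ is unmatched, then $|A|=5$, and some $p\in A$ has the following properties.*

1. *$\bar b_p<b_p$.*
2. *$A\setminus\{p\}$ lies in a pattern of $\bar{\mathcal P}$.*
3. *Each pair $\{p,g\}\subset A$ lies in a pattern of $\bar{\mathcal P}$.*

*Proof.* We work in the algebra $D$ of the marginal model on $A$, with $\gamma=\gamma_A$ and $x_g=(a_g,d_g+u_g\varepsilon)$. Since $a_g<EY_g<\bar b_g$, we can define

$$z_g=\frac{\bar b_g-x_g}{\bar b_g-a_g}=(1,\ q_g-s_g\varepsilon),\qquad q_g=\frac{\bar b_g-d_g}{\bar b_g-a_g}<1,\qquad s_g=\frac{u_g}{\bar b_g-a_g}>0.$$

The sign of $q_g$ is not known. Put $F(S)=\ell(z^S)$ for $S\subseteq A$. Call a set *joined* if it lies in a pattern of $\bar{\mathcal P}$. Equation (3) for $\bar\theta$ shows that $F>0$ and that the unique expansion

$$\log F(S)=\sum_{I\subseteq S}\lambda_I$$

has $\lambda_I=0$ whenever $|I|\ge2$ and $I$ is not joined. If $z_g=z_h$, then $F$ and $\lambda$ are invariant under exchanging $g$ and $h$.

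Two genes lie in at most one pattern of $\bar{\mathcal P}$. Hence a set of at least three genes is joined if all its triples are. We can therefore choose a five-element set $W\subseteq A$ that is not joined.

Call a triple in $W$ *null* if $\lambda_I=0$ for every $I\subseteq W$ containing it. Triples that are not joined are null. Call $p\in W$ an *apex* if every triple in $W$ containing $p$ is null.

**Step 1: the relation between two genes.** By Lemma 1(3), the four elements $z^S$, $S\subseteq\{g,h\}$, satisfy exactly one linear relation $\sum_Sm_Sz^S=0$, up to scale. Put $v_g=s_g/(1-q_g)>0$. Then

$$(z_g-1)(z_h-q_h)=\bigl(0,\ (1-q_g)(1-q_h)v_h\varepsilon\bigr).$$

So the relation is $v_g(z_g-1)(z_h-q_h)=v_h(z_h-1)(z_g-q_g)$, with coefficients

$$m_\emptyset=v_gq_h-v_hq_g,\quad m_g=v_h-v_gq_h,\quad m_h=v_hq_g-v_g,\quad m_{gh}=v_g-v_h.$$

They sum to zero, and

$$m_\emptyset m_{gh}-m_gm_h=v_gv_h(1-q_g)(1-q_h)>0.$$

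If at most two of them are nonzero, these facts force $m_g=-m_h\ne0$. Thus either $m$ has at least three nonzero entries, or $z_g=z_h$.

**Step 2: factorization at a gene.** Write $W=\{p\}\cup U\cup V$, with $U=\{g,h\}$ and $|V|=2$. Suppose that the four triples consisting of $p$, a gene of $U$ and a gene of $V$ are null. Then

$$F(S\cup S_1\cup\{p\})=r(S)\,r_1(S_1)\,F(S\cup S_1),\qquad S\subseteq U,\ S_1\subseteq V, \tag{7}$$

where $r(S)=\exp\sum_{\emptyset\ne I\subseteq S}\lambda_{I\cup\{p\}}$ and $r_1>0$.

Multiply (7) by $m_S$ and sum over $S$. The left side vanishes. The $z^{S_1}$ span $D$, so Lemma 1(2) gives $\sum_Sm_Sr(S)z^S=0$. By uniqueness of the relation, *$r$ is constant on the support of $m$*.

However, *$r$ is not constant*. If it were, it would equal 1, and (7) with Lemma 1 would give $z_pz^{S_1}=r_1(S_1)z^{S_1}$ for all $S_1$. Multiplication by $z_p$ would be diagonalizable, which is false because $s_p\ne0$.

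Suppose in addition that $\{p,g,h\}$ is null. Then $r(\emptyset)r(U)=r(\{g\})r(\{h\})$. If three of these values were equal, all four would be. Step 1 therefore gives

$$z_g=z_h\qquad\text{and}\qquad\lambda_{pg}=\lambda_{ph}\ne0. \tag{8}$$

**Step 3: $W$ has an apex.** A gene in no joined triple of $W$ is an apex. Suppose there is no such gene. The intersections of $W$ with patterns of $\bar{\mathcal P}$ are proper subsets of $W$ and pairwise share at most one gene. An intersection of size four would exclude any other of size at least three, and leave the fifth gene in no joined triple. Hence we can label $W=\{0,1,2,3,4\}$ so that the joined triples are exactly $\{0,1,2\}$ and $\{0,3,4\}$.

Apply (8) with $U=\{3,4\}$, first at $p=1$ and then at $p=2$. This gives $\lambda_{14}\ne0$ and $\lambda_{23}\ne0$. If $z_0=z_2$, then $\{0,3,4\}$ is null because $\{2,3,4\}$ is, and gene 3 is an apex.

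Suppose $z_0\ne z_2$. Steps 1 and 2, with $p=1$ and $U=\{0,2\}$, show that $r$ takes the same value on three subsets of $U$. Thus $r(J)=r(J\cup\{2\})$ for $J=\emptyset$ or for $J=\{0\}$.

For this $J$, view $\log F(J\cup S)$ as a multi-affine polynomial in the indicators $t_1,\dots,t_4$ of $S\subseteq\{1,2,3,4\}$. It has degree at most two and no $t_1t_2$ term. Arrange the values $F(J\cup S)$ in a matrix with rows $(t_1,t_3)$ and columns $(t_2,t_4)$. After scaling rows and columns, its four rows are the functions

$$1,\qquad e^{\lambda_{14}t_4},\qquad e^{\lambda_{23}t_2+\mu t_4},\qquad e^{\lambda_{23}t_2+(\mu+\lambda_{14})t_4}$$

for some real $\mu$. The first two span all functions of $t_4$. The last two span the products of these functions with the nonconstant function $e^{\lambda_{23}t_2}$. So the rank is four. But the entries are $\ell(z^Jz_1^{t_1}z_3^{t_3}\cdot z_2^{t_2}z_4^{t_4})$, so the rank is at most $\dim D=3$. This contradiction completes the step.

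**Step 4: signs at an apex.** Let $p$ be an apex. By (8), the other four genes of $W$ have a common value $z_g=z=(1,q-s\varepsilon)$ and a common value $e^{\lambda_{pg}}=\rho\ne1$. In particular, each pair $\{p,g\}\subset W$ is joined. With $\kappa=e^{\lambda_p}$,

$$\ell(z_pz^j)=\kappa\rho^j\ell(z^j),\qquad j=0,\dots,4. \tag{9}$$

Equivalently, for every $f$ of degree at most four,

$$(1-\gamma)f(1)+\gamma(q_p-s_p)f(q)-\gamma q_ps f'(q)=\kappa\bigl[(1-\gamma)f(\rho)+\gamma f(\rho q)-\gamma\rho sf'(\rho q)\bigr]. \tag{10}$$

The points $1,q,\rho,\rho q$ are distinct. Otherwise (10) would involve at most five Hermite functionals, and the coefficients of each would have to cancel. Cancellation of $f'(\rho q)$ requires $\rho q=q$, so $q=0$. Then $f(1)$ cannot cancel.

Substitute into (10), in turn, the polynomials

$$(t-1)(t-\rho q)(t-q)^2,\qquad (t-\rho)(t-q)(t-\rho q)^2,$$
$$(t-1)(t-\rho)(t-q)^2,\qquad (t-1)(t-\rho)(t-\rho q)^2.$$

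The first two give

$$(\rho-1)(\rho q-1)>0,\qquad q_p(q-\rho)(1-\rho)>0. \tag{11}$$

The last two give

$$\frac1s=\frac1{q-1}+\frac{\rho}{\rho q-1}+\frac{2\rho}{\rho q-q}, \tag{12}$$

$$\frac{q_p-s_p}{q_ps}=\frac1{q-1}+\frac1{q-\rho}+\frac2{q-\rho q}. \tag{13}$$

If $\rho<1$ and $q>0$, the right side of (12) is negative, which is impossible. If $\rho<1$ and $q<0$, then $q_p<0$ by (11). The left side of (13) is then positive and the right side negative, again impossible.

Hence $\rho>1$, and (11) gives $0<q<1<\rho q<\rho$ and $q_p>0$. By (13), $q_p<s_p$. This says that

$$\bar b_p<d_p+u_p<b_p.$$

Moreover, $z_p\ne z$. Otherwise (13) would give $1/s-1/q<1/(q-1)$, whereas (12) and $\rho/(\rho q-1)>1/q$ give the opposite strict inequality.

It follows that $W\setminus\{p\}$ is joined. If it were not, one of its triples would be null, and by symmetry all of them would be. Every gene of $W$ would then be an apex, and (8) would force $z_p=z$.

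**Step 5: $W=A$.** Write $W=\{p,1,2,3,4\}$, and let $B\in\bar{\mathcal P}$ contain $\{1,2,3,4\}$. Then $p\notin B$.

Suppose $k\in A\setminus W$. The set $\{p,1,2,3,k\}$ is not joined, so Steps 3 and 4 apply to it. The complement of its apex is joined and contains at least two of $1,2,3$, so it lies in $B$. Hence its apex is $p$, and $k\in B$ and $z_k=z$.

No joined set contains $p$ and two genes of $B$, and $\lambda_{pk}=\lambda_{p1}$ by symmetry. So (9) also holds for $j=5$, and (10) holds up to degree five. The six functionals in (10) are independent on these polynomials, and $1-\gamma\neq0$. This is a contradiction. Thus $W=A$, and Step 4 gives all three properties. ∎

Lemma 2 also holds with the two families exchanged. We call its gene $p$ the apex of the unmatched pattern, and the other four genes its *core*.

**Core genes satisfy the reverse inequality.** Let $A\in\mathcal P$ be unmatched, with apex $p$ and with core contained in $B_0\in\bar{\mathcal P}$. Then $p\notin B_0$. For a core gene $g$, let $B_1\in\bar{\mathcal P}$ contain $\{p,g\}$. Since $B_1\cap B_0=\{g\}$, we have $B_1\cap A=\{p,g\}$.

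The only pattern of $\mathcal P$ containing both $p$ and $g$ is $A$. Thus $B_1$ is unmatched, and its core cannot contain both genes. Its apex is therefore $p$ or $g$, and satisfies $b<\bar b$. As $\bar b_p<b_p$, the apex is $g$.

Hence $b_g<\bar b_g$ on the core of every unmatched pattern of $\mathcal P$. By symmetry, $\bar b_g<b_g$ on the core of every unmatched pattern of $\bar{\mathcal P}$.

**No pattern is unmatched.** In the situation above, $B_0$ is itself unmatched. Indeed, only $A$ could contain it, but $|A\cap B_0|=4<|B_0|$. So $|B_0|=5$. Four of its genes form the core of $A$ and satisfy $b<\bar b$. Four form its own core and satisfy $\bar b<b$. This is impossible. By symmetry, neither family has an unmatched pattern.

Every pattern of either family thus lies in a pattern of the other. No pattern contains another of its own family, so $\mathcal P=\bar{\mathcal P}$.

**The parameters agree.** Apply the result for class (B) to the single-pattern marginal (6) on each $A$. It determines $\gamma_A,\delta_A,w_A$ and $\beta_g$ for $g\in A$. Independence determines $\pi$. Equation (3) with $S=\{g\}$ then determines $\alpha_g$. For a gene in no pattern, $\alpha_g=EY_g$. ∎

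#### Proof of Proposition 2

Take $\gamma=40/89$, $\delta=1/28$, and

$$w=\tfrac1{18}(7,7,2,2),\qquad\alpha=(0.06,0.06,0.01,0.01),\qquad\beta=(0.87,0.87,0.01,0.01).$$

These parameters satisfy (1). By (5), $400x_g-4$ equals $\eta=(20,\,21+10.5\varepsilon)$ for $g=1,2$, and $\zeta=(0,\,14+42\varepsilon)$ for $g=3,4$. Direct calculation gives

$$\ell(\eta)=\ell(\zeta)=\frac{2240}{89},\qquad\ell(\eta^2)=\ell(\zeta^2)=\frac{54880}{89},\qquad\ell(\eta^2\zeta)=\ell(\eta\zeta^2)=\frac{1234800}{89}.$$

Hence $\ell(\eta^i\zeta^j)=\ell(\eta^j\zeta^i)$ for $0\le i,j\le2$. By Lemma 1(1), the distribution of $Y$ is unchanged when genes $1,2$ are exchanged with genes $3,4$. This exchange changes the weights and the error rates. ∎
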